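# The Price of LSTM Resilience: A Size-Efficient Conversion to δISS That Nearly Preserves Mean Error on Noisy Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental input-to-state stability (δISS) gives a long short-term memory (LSTM) network a data-independent recovery time, but enforcing it during training is observed to cost accuracy. We show that on noisy inputs this cost can be made arbitrarily small. Take any LSTM whose mean loss from the zero state is at most $E$ at every step between a warm-up $aT$ and a horizon $T$. Assume that the data are stationary, one input channel has noise level $\eta$, and the loss is Lipschitz with values in $[0,1]$. We construct a standard LSTM that is δISS and recovers from every anomaly, to a prescribed tolerance, within $T+O(\log T)$ steps. In continual operation its mean loss is at most $E+(a+a\ln(1/a))^J+\delta$. It consists of $J$ copies of the given network and $O(\log(T/\eta))$ further units, for fixed $a$, $J$, $\delta$, depth, and input and output dimensions. Without noise this is impossible. We give a task solved by nine units after warm-up $T_0$ on which every accurate δISS LSTM needs $\Omega(\sqrt{T_0})$ units. The bound rises to $\Omega(T_0/\log T_0)$ if the recovery time and the logarithms of the weights and states are polynomially bounded.

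## 1 Introduction

### 1.1 Background

An LSTM in a control system runs indefinitely, and one anomalous input may corrupt its state for good. Yoshihara et al. (2025) measure this risk by the *recovery time*. They bound it from the weights alone, using a sufficient condition for δISS, and enforce that condition during training. In their experiments, stronger enforcement gives larger error. Their unconstrained models, including those trained on pulse anomalies, miss the condition by many orders of magnitude. They expect the loss of accuracy to become serious on tasks with long memory.

Miller and Hardt (2019) observed a gap between stable and unconstrained LSTMs in language modeling, and asked whether stability has an intrinsic price. Experiments of this kind cannot settle the question, because they enforce one sufficient condition. The loss may come from that condition or from stability itself.

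### 1.2 Objective

We compare unconstrained LSTMs with the class of *all* δISS LSTMs. Size is essential to this comparison. A network that is accurate on sequences of length $T$ can always be made to forget by evaluating it afresh on a sliding window, but this multiplies its size by about $T$. Our goals are:

- To decide whether the factor $T$ can be avoided, with no stability assumption on the given network.
- To identify the property of the data on which the answer depends.

An external timer would make the problem easy, since two copies could be restarted alternately. However, the phase of a timer is a state that is never forgotten. A time-invariant δISS system has a globally attracting equilibrium for each constant input, so it cannot contain a free-running timer. Our key idea is to obtain the restart times from the noise in the input.

### 1.3 Contribution

**Theoretical Contributions**

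- A conversion of any LSTM into a δISS LSTM whose recovery time is close to the horizon $T$. On noisy data and for a bounded Lipschitz loss, the mean loss increases by any prescribed small amount. If the warm-up is a fixed fraction of $T$, the size grows by a constant factor plus a logarithmic term (Section 4).
- A lower bound showing that the noise assumption cannot be dropped. Under mild bounds on weights, states and recovery time, it is linear in the warm-up up to a logarithm (Section 5).

**Practical Contributions**

- A design principle in which resilience is added after unconstrained training, without retraining (Section 6). Our constants are large, and we report no experiments.

## 2 Related Work

### 2.1 Stability Conditions

Sufficient conditions for δISS of LSTMs were given by Terzi et al. (2021), Bonassi et al. (2023) and Yoshihara et al. (2025). Recent work treats other gated architectures (De Carli et al., 2026) and sharp matrix inequalities for contraction (Gokhale et al., 2026). These results certify given weights. They do not bound the accuracy lost relative to an unconstrained network.

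### 2.2 Accuracy of Stable Models

Miller and Hardt (2019) approximate stable recurrent models by sliding-window models. Gonon and Ortega (2021) prove that echo state networks with fading memory are universal for fading-memory targets, without relating their size to that of a given unstable network. Wang et al. (2023) and Song (2026) prove limitations of stable models on targets whose memory decays slowly. Our result is consistent with these limitations, because we compare models that use essentially the same horizon. We know of no earlier conversion that applies to arbitrary LSTMs, yields δISS, and has a size factor independent of the horizon.

### 2.3 Resets and Borrowed Techniques

Discarding old data on a fixed schedule goes back to limited-memory filtering (Jazwinski, 1968). Resets on overlapping windows are used in streaming inference (Khursheed et al., 2021). The forget gate was introduced so that an LSTM could learn to reset itself (Gers et al., 2000).

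Choosing cut points by hashing recent data is the idea of content-defined chunking (Muthitacharoen et al., 2001). We analyze the cut points by limited independence and inclusion–exclusion, as in Even et al. (1992). Our lower bound combines the tent-map oscillations of Telgarsky (2016) with component counting in the style of Karpinski and Macintyre (1997). We apply the counting to equilibria.

## 3 Preliminary

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $v_+=\max\{v,0\}$, $\operatorname{clip}(v)=\min\{1,v_+\}$, and $\sigma$ for the sigmoid. The letters $c_0$ and $C$ denote positive absolute constants, which may change between uses.

### 3.2 Stability

Consider a system $s(t+1)=f(s(t),x(t))$ with inputs in $[-1,1]^{n_x}$ and an output $y(t)$ that is a function of $s(t)$. An *invariant box* $\mathcal S$ is a product of compact intervals that contains $0$ and is mapped into itself for every input.

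**Definition 3.1 (δISS; Angeli, 2002).** The system is δISS on $\mathcal S$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two trajectories starting in $\mathcal S$ satisfy
$$\|s_1(t)-s_2(t)\|\le\beta(\|s_1(0)-s_2(0)\|,t)+\gamma\Big(\max_{\tau\le t}\|x_1(\tau)-x_2(\tau)\|\Big).$$
It is *exponentially* δISS if one can take $\beta(v,t)=K\rho^tv$ and $\gamma(v)=Kv$ with $\rho<1$.

**Definition 3.2 (Uniform Recovery Time).** For $e>0$, let $T_R^*(e)$ be the least $\tau$ with the following property. Any two trajectories that start in $\mathcal S$ and receive the same input satisfy $\|y_1(t)-y_2(t)\|\le e$ for all $t\ge\tau$.

By invariance, $T_R^*(e)$ bounds the recovery time $T_R(x,\hat x,s(0);e)$ of Yoshihara et al. (2025). This holds for every $s(0)\in\mathcal S$, every nominal input, and every anomaly within the input range.

### 3.3 LSTM Network

For layers $l=1,\dots,L$ and $*\in\{f,i,c,o\}$, put $g_*^{(l)}=W_*^{(l)}x^{(l)}(t)+U_*^{(l)}h^{(l)}(t)+b_*^{(l)}$. The LSTM is
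$$\begin{aligned}
c^{(l)}(t+1)&=\sigma(g_f^{(l)})\odot c^{(l)}(t)+\sigma(g_i^{(l)})\odot\tanh(g_c^{(l)}),\\
h^{(l)}(t+1)&=\sigma(g_o^{(l)})\odot\tanh(c^{(l)}(t+1)),\\
y(t)&=U_yh^{(L)}(t)+b_y\in\mathbb R^{n_y},
\end{aligned}$$
where $x^{(1)}=x$ and $x^{(l)}(t)=h^{(l-1)}(t+1)$ for $l\ge2$. Layer widths may differ, and their sum is the number of *units*.

Let $Y_k(t)$ be the output at time $t$ when the network is started from the zero state at time $t-k$. We call $k$ the *age*. In particular, $Y_0(t)=b_y$.

### 3.4 Data and Loss

The data form a random process $(x(t),y^*(t))_{t\ge0}$ of inputs and targets. The loss $\ell(y,y^*)$ takes values in $[0,1]$ and is 1-Lipschitz in $y$. An example is $\min\{1,\|y-y^*\|\}$. Let $\xi(t)$ be the first coordinate of $x(t)$.

**Definition 3.3 (Noise Level).** The data have noise level $\eta\in(0,1]$ if, for every $t$ and every measurable function $\hat\xi$ of $\xi(0),\dots,\xi(t-1)$,
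$$\mathbb P\big(|\xi(t)-\hat\xi|<\eta\ \big|\ \xi(0),\dots,\xi(t-1)\big)\le\tfrac12\quad\text{almost surely}.$$

This holds for any signal with independent additive noise that is i.i.d. uniform on $[-2\eta,2\eta]$. It also holds for a sensor quantized in steps of $2\eta$ whose next reading can never be guessed with probability above $1/2$. No mixing assumption is made, and the target may depend on the noise.

## 4 Conversion to δISS

**Theorem 4.1 (Conversion).** Let $\mathcal N$ be an LSTM with $n$ units, $L$ layers and arbitrary weights. Let $1\le T_0<T$ and $J\ge1$ be integers, and let $\delta\in(0,\frac12]$, $\eta\in(0,1]$ and $e>0$. Put
$$a=T_0/T,\qquad\varepsilon=a+a\ln(1/a)<1,\qquad I=\{T_0,\dots,T-1\}.$$
There is an integer $D\le C\ln^2\!\big(\frac J{a\delta}\big)\ln T$, depending only on $T_0,T,J,\delta$, and a random LSTM $\mathcal N'$ with at most
$$Jn+C\big[(J+n_x)(D+\ln(1/\eta))+J(L+n_y)\big]\tag{1}$$
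units and output $y'$, such that the following hold.

(i) *Resilience.* Every realization of $\mathcal N'$ is exponentially δISS on an invariant box $\mathcal S$, and $T_R^*(e)\le T+D$.

(ii) *Behavior on all inputs.* For every realization, every initial state in $\mathcal S$, every input and every $t\ge T+D$,
$$\Big\|y'(t)-\sum_{k\in I\cup\{0\}}\pi_k(t)Y_k(t)\Big\|\le e/2.$$
Here the $Y_k$ are the outputs of $\mathcal N$, and $\pi(t)$ is a probability vector. It is a function of the last $T+D$ inputs, with Lipschitz constant at most $2^{CD}/\eta$.

(iii) *Accuracy.* Let the data have noise level $\eta$ and be independent of the random weights. Then for every initial state in $\mathcal S$ and every $t\ge T+D$,
$$\mathbb E\,\ell(y'(t),y^*(t))\le\max_{k\in I}\mathbb E\,\ell(Y_k(t),y^*(t))+\varepsilon^J+\delta+e.\tag{2}$$
If the data are stationary, a single realization satisfies (2) for all these $t$.

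*Proof sketch.* We run $J$ copies of $\mathcal N$. A copy is reset when a random linear function of the last $D$ samples is close to an integer. A copy that has gone $T$ steps without a reset is held at zero. The output is read from the first copy whose age lies in $I$.

There are two difficulties. First, a continuous network performs partial resets on some inputs, and δISS must hold there too. Nested thresholds ensure that a partial reset neither postpones the time-out nor reaches the output. Second, the ages depend on the data and could select exactly the outputs that are wrong. We show that for most fixed inputs, the law of the ages over the random weights is close to one fixed law. ∎

The full proof is in Appendices A.2–A.5.

**Remark 4.2.**

(i) One copy suffices when the warm-up is a small fraction of the horizon. Fix $a$, $\delta$, $L$, $n_x$ and $n_y$. Then $\mathcal N'$ is the given network together with $O(\log(T/\eta))$ further units.

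(ii) The maximum in (2) is outside the expectation. Runs of $\mathcal N$ with different ages need not agree, so $\mathcal N$ may be multistable or chaotic even on the data.

(iii) Noise is used only for accuracy. Parts (i) and (ii) hold for all inputs, including those of a stuck sensor.

(iv) The tolerance $e$ affects the weights, but not the size or $D$. It can therefore be absorbed into $\delta$.

We now compare the best attainable losses. For stationary data, let $\operatorname{err}(k)$ be the mean loss of a network at time $k$ from the zero state. Define
$$V(n,T)=\inf\max_{T/2\le k<T}\operatorname{err}(k),\qquad V_{\rm res}(n,\tau)=\inf\sup_{k\ge\tau}\operatorname{err}(k).$$
The first infimum is over all LSTMs with at most $n$ units. The second is over those that are also δISS with $T_R^*(e)\le\tau$.

**Corollary 4.3 (Accuracy–Recovery Trade-off).** Fix $\delta\in(0,\frac12]$. For stationary data with noise level $\eta$ and even $T$, there are $n'=O(n+n_y+n_x\ln(T/\eta))$ and $\tau=T+O(\ln T)$, with constants depending only on $\delta$, such that
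$$V(n',2\tau)\le V_{\rm res}(n',\tau)\le V(n,T)+2\delta+e.$$

*Proof.* The first inequality follows from the definitions. For the second, apply Theorem 4.1 with $a=1/2$ and $J=\lceil7\ln(1/\delta)\rceil$. Then $\varepsilon<0.85$ and $\varepsilon^J\le\delta$. Also $L\le n$, and stationarity gives $\mathbb E\,\ell(Y_k(t),y^*(t))=\operatorname{err}(k)$. ∎

Thus, up to the stated changes in size, time and loss, a recovery guarantee of $T$ steps costs only what limiting an unconstrained network to $T$ steps of history costs.

## 5 Lower Bound without Noise

Let $\theta(x)=\min\{2x,2-2x\}$ be the tent map, and let $\theta^m$ be its $m$-th iterate. For $T_0\ge6$, consider the stationary data
$$x(t)\equiv x,\qquad y^*(t)\equiv\theta^{T_0-2}(x),\qquad x\text{ uniform on }[0,1],\tag{3}$$
with loss $\min\{1,|y-y^*|\}$.

**Theorem 5.1 (Size of δISS LSTMs on Noise-Free Data).**

(i) For every $T>T_0$ and $e>0$, a one-layer LSTM with nine units has error at most $e$ on (3), for every $x$ and every age in $\{T_0,\dots,T-1\}$.

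(ii) Suppose an LSTM with $N$ units is δISS on an invariant box, and its mean loss on (3) is at most $1/128$ in the limit $t\to\infty$. Then $N\ge c_0\sqrt{T_0}$.

(iii) Suppose also that $T_R^*(1/8)\le\tau$ for an integer $\tau\ge1$. Let all weights, biases and coordinates of the box be at most $W\ge3$ in absolute value. Then
$$N\ge\frac{c_0T_0}{\ln(T_0\tau\ln W)}.$$

*Proof sketch.* The small network iterates $\theta$ and stores the result. A δISS network must encode the result in its unique equilibrium. The equilibrium equations have $O(N)$ unknowns, which limits how often their solution can oscillate as $x$ varies. ∎

The full proof is in Appendix A.6.

**Remark 5.2.** Part (ii) rules out a noise-free version of Theorem 4.1, whatever weights and recovery time are allowed. Part (iii) is optimal for this task up to the logarithm. Indeed, Lemma A.3 below evaluates $\theta^{T_0-2}$ layer by layer with $O(T_0)$ units, $\tau=1$ and $\ln W=O(T_0)$.

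## 6 Proposal

**Aim** Guarantee a recovery time without constraining training.

**Method** Choose $T$ so that $T+D$ meets the required recovery time. Train an unconstrained LSTM on windows of length $T$, and validate its mean loss at each age after the warm-up. Then apply Theorem 4.1. The random construction needs no information about the data except $\eta$.

**Use case** The method applies to models that are accurate on test windows but fail every available stability test. For example, $a=0.01$ gives $\varepsilon<0.057$ and $\varepsilon^2<0.0032$, so few copies are needed.

## 7 Discussion

- Theorem 4.1 is a scaling result in exact arithmetic. The added weights are large, and for $T=1000$ the value of $D$ in our proof exceeds $T$. A version with practical constants remains to be found.
- The converted network need not satisfy the spectral-radius condition of Yoshihara et al. (2025), and its state-level constant $K$ may be very large. At the output, Theorem 4.1(ii) limits the added sensitivity, up to the tolerance $e$.
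- Resilience holds for all inputs, but accuracy is guaranteed only in the mean. In closed loop the inputs depend on the random weights, so (i) and (ii) still apply while (iii) needs a separate argument.

## References

Angeli, D. (2002). A Lyapunov approach to incremental stability properties. *IEEE Trans. Automatic Control*, 47:410–421.

Basu, S., Pollack, R., and Roy, M.-F. (2005). On the Betti numbers of sign conditions. *Proc. AMS*, 133:965–974.

Bonassi, F., La Bella, A., Panzani, G., Farina, M., and Scattolini, R. (2023). Deep long-short term memory networks: Stability properties and experimental validation. *ECC*.

De Carli, S., Previtali, D., Mazzoleni, M., and Previdi, F. (2026). Chaos-free networks are stable recurrent neural networks. arXiv:2603.14106.

Drmota, M. and Tichy, R. (1997). *Sequences, Discrepancies and Applications*. Springer.

Even, G., Goldreich, O., Luby, M., Nisan, N., and Veličković, B. (1992). Approximations of general independent distributions. *STOC*.

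Gabrielov, A. and Vorobjov, N. (2004). Complexity of computations with Pfaffian and Noetherian functions. In *Normal Forms, Bifurcations and Finiteness Problems in Differential Equations*. Kluwer.

Gers, F., Schmidhuber, J., and Cummins, F. (2000). Learning to forget: Continual prediction with LSTM. *Neural Computation*, 12:2451–2471.

Gokhale, A., Proskurnikov, A., Kawano, Y., and Bullo, F. (2026). Contracting neural networks: Sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119.

Gonon, L. and Ortega, J.-P. (2021). Fading memory echo state networks are universal. *Neural Networks*, 138:10–13.

Jazwinski, A. (1968). Limited memory optimal filtering. *IEEE Trans. Automatic Control*, 13:558–563.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. Syst. Sci.*, 54:169–176.

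Khursheed, M. O. et al. (2021). Tiny-CRNN: Streaming wakeword detection in a low footprint setting. arXiv:2109.14725.

Miller, J. and Hardt, M. (2019). Stable recurrent models. *ICLR*. arXiv:1805.10369.

Muthitacharoen, A., Chen, B., and Mazières, D. (2001). A low-bandwidth network file system. *SOSP*.

Song, Y. (2026). The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816.

Telgarsky, M. (2016). Benefits of depth in neural networks. *COLT*.

Terzi, E., Bonassi, F., Farina, M., and Scattolini, R. (2021). Learning model predictive control with long short-term memory networks. *Int. J. Robust Nonlinear Control*, 31:8877–8896.

Wang, S., Li, Z., and Li, Q. (2023). Inverse approximation theory for nonlinear recurrent neural networks. arXiv:2305.19190.

Yoshihara, S., Yamamoto, R., Kusumoto, H., and Shimura, M. (2025). Enhancing AI system resiliency: Formulation and guarantee for LSTM resilience based on control theory. arXiv:2505.17696.

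# Appendix

## A Proofs

### A.1 Cited Results

**(F1) Erdős–Turán–Koksma inequality** (Drmota and Tichy, 1997, Theorem 1.21). There is an absolute constant $C_1\ge1$ with the following property. For a random vector $\Phi\in(\mathbb R/\mathbb Z)^k$, a product of arcs $B$ and an integer $M\ge1$,
$$|\mathbb P(\Phi\in B)-\operatorname{vol}B|\le C_1^k\Big(\frac1M+\sum_{d\in\mathbb Z^k,\ 0<\|d\|_\infty\le M}\big|\mathbb E\exp(2\pi\mathrm i\,d\cdot\Phi)\big|\Big).$$
The usual form for finite point sets gives this one by the law of large numbers.

**(F2) Khovanskii's bound** (a special case of Gabrielov and Vorobjov, 2004, Corollary 3.3). Take $R$ functions on $\mathbb R^k$, each equal to $\sigma$ or $\tanh$ of an affine function. Consider finitely many polynomials of degree at most two in these functions and the coordinates. Their common zero set has at most $2^{C(k+R)^2}$ connected components.

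**(F3) Sign conditions** (Basu et al., 2005). A subset of $\mathbb R^k$ defined by a Boolean combination of sign conditions on $R$ polynomials of degree at most $d$ has at most $(CRd)^k$ connected components.

### A.2 The Reset Controller

We first describe an ideal controller. Appendix A.4 realizes it by LSTM units.

**Parameters.** Put $\zeta=\delta/(8J)$ and $\lambda=1-1/(2T)$, so that $\lambda^T\ge1/2$. Define $q$ by $(1-q)^T=a$. Let $r$ be the least even integer with $r\ge8\ln(1/(a\zeta))$. Set
$$M=\Big\lceil\frac{2C_1^r(T+1)^r}{\zeta}\Big\rceil,\qquad\Omega=\frac{M(2M+1)^r}{\eta},\qquad D=\Big\lceil\log_2\frac{2(T+1)^r(2M+1)^r}{\delta}\Big\rceil.$$
Then $\ln M\le Cr\ln T$, $D\le Cr^2\ln T$ and $\Omega\le2^{2D}/\eta$.

**One lane.** The controller has $J$ independent lanes, one for each copy. A lane draws $\omega_0,\dots,\omega_{D-1}$ independently and uniformly from $[0,\Omega]$. It computes
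$$\vartheta(t)=\sum_{i=0}^{D-1}\omega_i\xi(t-i),\qquad v(t)=\operatorname{dist}(\vartheta(t),\mathbb Z),$$
$$m_i(t)=\operatorname{clip}\Big(i-4+\frac4\zeta\Big(1-\frac{2v(t)}q\Big)\Big),\qquad i=1,2,3,4.$$
For $t<D-1$ we allow $v(t)$ to be any real number. In all cases,
$$m_i(t)>0\ \Longrightarrow\ m_{i+1}(t)=1\qquad(i=1,2,3).\tag{4}$$
Moreover, $m_1=1$ if and only if $v\le(1-\zeta)q/2$, and $m_4>0$ if and only if $v<q/2$.

Let $F(t)\in[0,1]$ equal $1$ when $m_3(t)=0$ and $0$ when $m_3(t)=1$. It is otherwise arbitrary. The lane has two registers,
$$\begin{aligned}
z(t+1)&=\lambda F(t)z(t)+m_2(t),\\
u(t+1)&=\lambda F(t)u(t)+m_1(t)+m_2(t)-m_4(t),
\end{aligned}\tag{5}$$
with $|z(0)|\le1/\lambda$ and $|u(0)|\le4T$. By (4), $|z(t)|\le1$ for $t\ge1$. The register $z$ records the age, and $u$ records whether the current run is free of partial resets.

Choose continuous piecewise linear functions $\chi,\psi:\mathbb R\to[0,1]$ with at most four breakpoints each, such that:

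- $\chi=1$ on $(-\infty,\lambda^T]$, and $\chi=0$ on $[\lambda^{T-1},\infty)$;
- $\psi=1$ on $[\lambda^{T-1},\lambda^{T_0}]$, and $\psi=0$ outside $(\lambda^T,\lambda^{T_0-1})$.

The reset signal and the weight of the lane are
$$R(t)=\min\{1,m_3(t)+\chi(z(t+1))\},\qquad w(t)=\min\{\operatorname{clip}(2u(t)),\psi(z(t))\}.$$
For $k\in I$, define
$$w_k(t)=\operatorname{clip}\Big(2\lambda^km_1(t-k-1)-2\sum_{i=0}^{k-1}\lambda^im_4(t-1-i)\Big).\tag{6}$$

**Lemma A.1 (Controller).** For every input and every choice of $\omega$, $F$ and initial registers as above:

(a) Among any $T+1$ consecutive steps, at least one has $R=1$.

(b) For $t\ge T+D$, we have $w(t)=\sum_{k\in I}w_k(t)$, and at most one term is nonzero.

(c) If $t\ge T+D$ and $w_k(t)>0$, then $R(t-k-1)=1$ and $R(t-k)=\dots=R(t-1)=0$.

*Proof.* (a) If one of the steps has $m_2>0$, then $m_3=R=1$ at that step. Otherwise $z\le\lambda^{T+1}/\lambda=\lambda^T$ after the last step, so $R=1$ at that step.

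(b), (c) Suppose first that $m_2=0$ throughout $[t-T,t-1]$. Then $m_1=0$ there, so every $w_k(t)$ vanishes. Also $z(t)\le\lambda^T$, so $w(t)=0$.

Otherwise let $\tau=t-k-1$ be the last time in this interval with $m_2(\tau)>0$. For $k'<k$, we have $w_{k'}(t)=0$ because $m_1(t-k'-1)=0$. For $k'>k$, we have $w_{k'}(t)=0$ because the sum in (6) contains $\lambda^km_4(\tau)=\lambda^k>\lambda^{k'}$. So only the index $k$ can contribute, and only if $k\in I$.

By (4), $F(\tau)=0$ and $m_4(\tau)=1$. Hence
$$z(\tau+1)=m_2(\tau),\qquad u(\tau+1)=m_1(\tau)+m_2(\tau)-1\le1.$$
For $\tau<\tau'<t$, we have $u(\tau'+1)=\lambda F(\tau')u(\tau')-m_4(\tau')$. Thus $u$ stays at most $1$, and it stays nonpositive once it is nonpositive. There are three cases.

1. $m_1(\tau)=0$. Then $u(t)\le0$, so $w(t)=0$. The expression (6) is also zero.
2. $m_3(\tau')>0$ for some $\tau<\tau'<t$. Then $m_4(\tau')=1$, so $u(t)\le0$ and $w(t)=0$. The sum in (6) exceeds $\lambda^k$, so (6) is zero too.
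3. Neither holds. Then $m_2(\tau)=1$, and $F=1$ at all later steps before $t$. Therefore $z(t)=\lambda^k$, and $2u(t)$ is the argument of the clip in (6). Since $\psi(\lambda^k)$ is the indicator of $k\in I$, (b) follows. Moreover $R(\tau)=1$. For $\tau<\tau'<t$ we have $m_3(\tau')=0$ and $z(\tau'+1)\ge\lambda^{T-1}$, so $R(\tau')=0$.

Only the third case allows $w_k(t)>0$, which proves (c). ∎

**Combining the lanes.** Let superscripts index the lanes, and define
$$\alpha_j=\min\Big\{1,\sum_{i\le j}w^i\Big\}-\min\Big\{1,\sum_{i<j}w^i\Big\}.$$
Then $0\le\alpha_j\le w^j$ and $\sum_j\alpha_j\le1$. For $t\ge T+D$, put
$$\pi_k=\sum_j\min\{\alpha_j,w_k^j\}\ \ (k\in I),\qquad\pi_0=1-\sum_j\alpha_j,\qquad\bar y=\sum_{k\in I\cup\{0\}}\pi_kY_k.$$
By Lemma A.1(b), $\pi_k$ is the sum of $\alpha_j$ over the lanes with $w_k^j>0$. Hence $\pi$ is a probability vector. By (6), it depends only on the weights $\omega$ and the last $T+D$ inputs.

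Each $m_i$ is Lipschitz in the inputs with constant $8D\Omega/(\zeta q)$. The remaining operations contribute a factor polynomial in $T$ and $J$. Since $q\ge(1-a)/T\ge T^{-2}$, the Lipschitz constant of $\pi$ is at most $2^{CD}/\eta$.

### A.3 Distribution of the Ages

**Lemma A.2 (Ideal Accuracy).** Let the data have noise level $\eta$ and be independent of the weights $\omega$. Then for $t\ge T+D$,
$$\mathbb E\,\ell(\bar y(t),y^*(t))\le\max_{k\in I}\mathbb E\,\ell(Y_k(t),y^*(t))+\varepsilon^J+\delta.$$

*Proof.* Let $\mathcal T=\{t-T,\dots,t-1\}$.

*Step 1: most inputs have no small integer relation.* Let $\mathcal D$ be the set of nonzero $d\in\mathbb Z^{\mathcal T}$ with at most $r$ nonzero entries and $\|d\|_\infty\le M$. Call the input *good* if for every $d\in\mathcal D$ there is $0\le i<D$ with
$$\Big|\sum_{\tau\in\mathcal T}d_\tau\xi(\tau-i)\Big|\ge\eta.\tag{7}$$
Fix $d$, and let $\tau^*$ be the latest time in its support. If (7) fails for $i$, then $\xi(\tau^*-i)$ is at distance less than $\eta$ from a function of earlier samples. Conditioning successively at the times $\tau^*-D+1,\dots,\tau^*$ shows that (7) fails for all $i$ with probability at most $2^{-D}$. Since $|\mathcal D|\le(T+1)^r(2M+1)^r$, the input is good with probability at least $1-\delta/2$.

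We now fix data with a good input, so that only the weights are random.

*Step 2: any $r$ phases are nearly independent.* Consider one lane. For $d\in\mathcal D$, the expectation of $\exp(2\pi\mathrm i\sum_\tau d_\tau\vartheta(\tau))$ factors over the independent $\omega_i$. The factor singled out by (7) has modulus at most $1/(\Omega\eta)$. Let $S\subset\mathcal T$ with $|S|\le r$. By (F1), the probability that $(\vartheta(\tau))_{\tau\in S}$ lies in a product of arcs differs from its volume by at most
$$C_1^r\Big(\frac1M+\frac{(2M+1)^r}{\Omega\eta}\Big)=\frac{2C_1^r}M\le\frac\zeta{(T+1)^r}.\tag{8}$$

*Step 3: the age is nearly geometric.* For $0\le k<T$, let $E_k$ be the event that $m_1(t-k-1)=1$ and $m_4=0$ at all later times in $\mathcal T$. Let $E_\infty$ be the event that $m_4=0$ throughout $\mathcal T$. These events are disjoint. Put $g_k=q(1-q)^k$ and $g_\infty=(1-q)^T$, which sum to one. For independent uniform phases, the events would have probabilities $(1-\zeta)g_k$ and $g_\infty$.

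Expand the conditions $m_4=0$ in each event by inclusion–exclusion, and stop at order $r-1$. This order is odd, so the Bonferroni inequalities give a lower bound on each probability.

Replace every term by its value for independent phases. A nonempty set $S$ of at most $r$ times occurs in at most two expansions: that of $E_\infty$, and that of the $E_k$ with $t-k-1=\min S$. There are at most $(T+1)^r$ such sets. By (8), the replacements cost at most $2\zeta$ in total.

For independent phases, each truncated sum falls short of the exact probability by at most the term of order $r$. Put $\nu=\ln(1/a)$, so that $qT\le\nu$. These terms sum to at most
$$(1+\nu)\frac{\nu^r}{r!}\le\exp(\nu-r)\le\zeta,$$
where we used $r!\ge r^r\exp(-r)$ and $r\ge8\ln(1/(a\zeta))\ge8\nu$. The factor $1-\zeta$ costs at most a further $\zeta$. Therefore
$$\sum_{k\in\{0,\dots,T-1,\infty\}}(g_k-\mathbb P(E_k))_+\le4\zeta.$$

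*Step 4: the selected age.* For lane $j$, let $K_j=k$ on $E_k$, and let $K_j=\bot$ if none of these events occurs. By Step 3, the law of $K_j$ is within $4\zeta$ of $g$ in total variation. The lanes are independent, so the law of $(K_1,\dots,K_J)$ is within $4J\zeta=\delta/2$ of $g^{\otimes J}$.

By (6) and $\lambda^T\ge1/2$, we have $w=w_k=1$ on $E_k$ for $k\in I$. On the other $E_k$, including $E_\infty$, we have $w=0$. Hence, if no $K_j$ equals $\bot$, then $\bar y(t)=Y_{K^*}(t)$. Here $K^*$ is the first $K_j$ that lies in $I$, or $0$ if there is none.

Under $g^{\otimes J}$, the law $\mu$ of $K^*$ does not depend on the data, and
$$\mu_0=\big(1-(1-q)^{T_0}+(1-q)^T\big)^J=(1-a^a+a)^J\le\varepsilon^J.$$
Since $0\le\ell\le1$, for all data with a good input we obtain
$$\mathbb E_\omega\,\ell(\bar y(t),y^*(t))\le\sum_{k\in I}\mu_k\,\ell(Y_k(t),y^*(t))+\varepsilon^J+\delta/2.$$
Average over the data, and add $\delta/2$ for the inputs that are not good. ∎

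### A.4 Realization by LSTM Units

We use a parameter $\kappa\to0$. In Appendices A.4 and A.5, the constants in $O(\cdot)$ may depend on $\mathcal N$ and on the parameters above. They do not depend on $\kappa$, $\omega$, time, the input, or the initial state in the box defined below.

Every added unit has output gate $1/2$. Its *value* is $2h/\kappa=\tanh(c)/\kappa$, which other units can read linearly.

**Lemma A.3 (Elementary Operations).** Let $A$ and $B$ be affine functions of the values and inputs available to a unit, bounded independently of $\kappa$. From any cell state $|c|\le2$, one unit computes $A$ or $A_+$ in one step with error $O(\kappa)$. A linear combination of two units computes $AB$ with error $O(\sqrt\kappa)$. The interval $|c|\le2$ is invariant.

*Proof.* Take the constant forget gate $\kappa^2$, input gate $\sigma(G)$ and candidate $\tanh(\kappa H)$. The new cell state is $\kappa^2c+\sigma(G)\tanh(\kappa H)$, which lies in $[-2,2]$. For bounded $H$ and any $G$, the new value is $\sigma(G)H+O(\kappa)$.

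For $A$, use $(G,H)=(0,2A)$. For $A_+$, use $(A/\kappa,A)$ and note that $|A\sigma(A/\kappa)-A_+|=|A|\sigma(-|A|/\kappa)\le\kappa$. For $AB$, use the two units $(\pm\sqrt\kappa A,B)$. Their values differ by $\frac12\sqrt\kappa AB+O(\kappa)$, and we multiply the difference by $2/\sqrt\kappa$. ∎

We call these units *static*. The network $\mathcal N'$ has the following six groups of layers. Signals needed in later layers are carried upward by static identity units.

**1. Delay line.** The first layer contains $D$ identity units. Unit 1 reads $\xi(t)$, and unit $i>1$ reads the previous value of unit $i-1$. After step $t\ge D-1$, they hold $\xi(t),\dots,\xi(t-D+1)$ up to $O(\kappa)$.

**2. Thresholds.** Put $P=\lceil\log_2(D\Omega)\rceil$. Start from $v=|\vartheta|\le2^P$ and apply $v\mapsto\min\{v,2^i-v\}$ for $i=P,\dots,0$. Each fold preserves the distance to $\mathbb Z$, and the result lies in $[0,1/2]$. Thus $P+O(1)$ layers with an absolute constant number of units per lane compute $v$ and $m_1,\dots,m_4$ up to $O(\kappa)$. For $t<D-1$, we define the ideal $v(t)$ by applying the same formula to the contents of the delay line.

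**3. Registers.** Each register is one unit. It has input gate $1/2$ and candidate $\tanh(2\kappa H)$, where $H$ is the computed additive term in (5). Its forget gate is
$$\sigma\Big(\ln\frac\lambda{1-\lambda}-\kappa^{-1/2}\hat m_3\Big),$$
where $\hat m_3=m_3+O(\kappa)$ is the computed value. This gate equals $\lambda F+O(\sqrt\kappa)$ for an $F$ allowed in Appendix A.2. While $c/\kappa$ is bounded, it therefore follows (5) with error $O(\sqrt\kappa)$ per step. Since $\lambda<1$, the unit's value stays within $O(\sqrt\kappa)$ of the ideal register started at $c(0)/\kappa$, for all $t\ge1$.

**4. Control signals.** A bounded number of static layers compute $R^j(t)$ and $\alpha_j(t+1)$ at step $t$, with error $O(\sqrt\kappa)$.

**5. Copies.** The next $L$ layers contain $J$ copies of $\mathcal N$, which read the carried input $x(t)+O(\kappa)$. In copy $j$ we subtract $\kappa^{-1/4}\hat R^j(t)$ from the argument of every forget gate and input gate. Here $\hat R^j=R^j+O(\sqrt\kappa)$ is the carried reset signal.

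**6. Output.** A last layer of $2Jn_y$ static units gives
$$y'(t)=b_y+\sum_j\alpha_j(t)U_yh^{(L),j}(t)+O(\sqrt\kappa),\qquad t\ge1.\tag{9}$$

Since $P\le C(D+\ln(1/\eta))$, counting the units gives (1).

**The invariant box.** Choose $\bar f<1$, independent of $\kappa$, that bounds all forget gates of the copies for small $\kappa$. This is possible because $\kappa^{-1/4}\hat R^j\ge-O(\kappa^{1/4})$. Define $\mathcal S$ by $|h|\le1$ for every unit and the following bounds.

| Unit | Bound |
|---|---|
| $i$-th delay unit | $\lvert c\rvert\le(i+1)\kappa$ and $2\lvert h\rvert\le(i+1)\kappa$ |
| other static units | $\lvert c\rvert\le2$ |
| register $z$ | $\lvert c\rvert\le\kappa/\lambda$ |
| register $u$ | $\lvert c\rvert\le4T\kappa$ |
| units of the copies | $\lvert c\rvert\le1/(1-\bar f)$ |

We check invariance for small $\kappa$ in the order of the layers.

- The new cell state of delay unit $i$ is at most $(i+1)\kappa^3+i\kappa$ in modulus, and its new hidden state satisfies $2|h|\le|c|$.
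- The other static units are covered by Lemma A.3.
- For register $z$, (4) shows that the new $|c|/\kappa$ is at most $1+O(\sqrt\kappa)\le1/\lambda$.
- For register $u$, we have $|m_1+m_2-m_4|\le1$. The new $|c|/\kappa$ is therefore at most $4T\lambda+1+O(\sqrt\kappa)\le4T$.
- In a copy, the new $|c|$ is at most $\bar f|c|+1$.

The values in the delay line and the registers are bounded on $\mathcal S$ independently of $\kappa$. This justifies the error estimates above.

**Lemma A.4 (Copies).** On $\mathcal S$, the Jacobian of a copy's new state with respect to its own old state has norm at most some $\Lambda\ge1$ independent of $\kappa$. At a step with $R=1$, both this Jacobian and the new state are $O(\exp(-\kappa^{-1/4}))$. At a step with $R=0$, the update agrees with that of $\mathcal N$ up to $O(\kappa^{1/4})$.

*Proof.* The weights inside a copy and the bounds on its state do not depend on $\kappa$. The activations and their derivatives are bounded. This gives $\Lambda$.

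If $R=1$, the forget and input gates are $O(\exp(-\kappa^{-1/4}))$. So are their derivatives, since $\sigma'\le\sigma$. Hence the new $c$ and its derivatives have this order in every layer. The same follows for $h=\sigma(g_o)\odot\tanh(c)$.

If $R=0$, the added shifts are $O(\kappa^{1/4})$ and the input error is $O(\kappa)$. ∎

### A.5 Proof of Theorem 4.1

**Part (ii).** Let $t\ge T+D$ and $\alpha_j(t)>0$. Then $w_k^j(t)>0$ for exactly one $k\in I$. By Lemmas A.1(c) and A.4, the state of copy $j$ at time $t-k$ is $O(\kappa^{1/4})$. Its next $k<T$ updates agree with those of $\mathcal N$ up to $O(\kappa^{1/4})$. Hence
$$b_y+U_yh^{(L),j}(t)=Y_k(t)+O(\kappa^{1/4}).$$
By (9), $y'(t)=\bar y(t)+O(\kappa^{1/4})$. For small $\kappa$ the error is at most $e/2$. The properties of $\pi$ were proved in Appendix A.2.

**Part (i).** Since $\bar y(t)$ does not depend on the initial state, (ii) gives $T_R^*(e)\le T+D$.

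To prove δISS, split the state into $B$ blocks, one for each added unit and one for each copy. List first the added units outside the output layer, by layer and by position in the delay line. Then list the copies, and last the output units. In this order, the state Jacobian of $\mathcal N'$ is block lower triangular.

Consider products of diagonal blocks along any trajectory in $\mathcal S$. No added unit reads its own hidden state, and its forget gate is at most $(1+\lambda)/2$ for small $\kappa$. Its products therefore decay exponentially. For a copy, Lemmas A.1(a) and A.4 bound the product over any $T+1$ consecutive steps by $\Lambda^T\,O(\exp(-\kappa^{-1/4}))$. This is at most $1/2$ for small $\kappa$.

Fix such a $\kappa$. There are $K_1$ and $\rho_1\in(0,1)$ such that every diagonal product of length $j$ has norm at most $K_1\rho_1^j$. All blocks of the Jacobian are bounded on the compact set $\mathcal S\times[-1,1]^{n_x}$.

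A block of a product of $j$ full Jacobians is a sum over paths that change block fewer than $B$ times. There are at most $(B(j+1))^B$ such paths, and each contributes at most a constant times $\rho_1^j$. The full products therefore have norm at most $K_2\rho^j$ for some $\rho<1$.

It follows that, along every trajectory in $\mathcal S$,
$$\Big\|\frac{\partial s(t)}{\partial s(0)}\Big\|\le K_3\rho^t,\qquad\Big\|\frac{\partial s(t)}{\partial x(\tau)}\Big\|\le K_3\rho^{t-\tau}\quad(\tau<t).$$
Both $\mathcal S$ and the input set are convex. Integrating along the segment from $(s_1(0),x_1)$ to $(s_2(0),x_2)$ gives exponential δISS with $K=K_3/(1-\rho)$.

**Part (iii).** Inequality (2) follows from Lemma A.2, part (ii) and the Lipschitz property of $\ell$. For stationary data, the right side of Lemma A.2 does not depend on $t\ge T+D$. Neither does the mean loss of $\bar y(t)$ for fixed $\omega$. Choose $\omega$ for which this mean loss is at most its average over $\omega$, and apply (ii). ∎

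### A.6 Proof of Theorem 5.1

Put $m=T_0-2$.

**Part (i).** Consider nine variables, initially zero, with the simultaneous updates
$$\begin{gathered}
p\leftarrow(p+1)_+,\qquad p_j\leftarrow(p+1-j)_+\ \ (j=m,m+1,m+2),\qquad g\leftarrow(x-p)_+,\\
v_1\leftarrow v_+,\qquad v_2\leftarrow(v-\tfrac12)_+,\\
o_1\leftarrow(v-1+p_m-2p_{m+1}+p_{m+2})_+,\qquad o_2\leftarrow(o_1+o_2)_+,
\end{gathered}$$
where $v$ abbreviates $g+2v_1-4v_2$.

Then $p(t)=t$, and $p_m-2p_{m+1}+p_{m+2}$ is the indicator of $t=m+1$. The variable $g$ equals $x$ at time $1$ and is zero otherwise. Hence $v(t)=\theta^{t-1}(x)$ for $t\ge1$. The output $o_1+o_2$ therefore equals $\theta^m(x)$ for all $t\ge m+2=T_0$.

Realize each variable by one unit of Lemma A.3, which reads the other values through the recurrent weights. Over $T$ steps, the error tends to zero uniformly in $x$ as $\kappa\to0$.

**Oscillation of the equilibrium.** Let the network be as in (ii). For each constant input $x$, Brouwer's theorem gives an equilibrium $s(x)\in\mathcal S$. By δISS it is unique and attracts all of $\mathcal S$. Write $y(s)$ for the output at state $s$, and put $Y(x)=y(s(x))$. Dominated convergence gives
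$$\int_0^1\min\{1,|Y(x)-\theta^m(x)|\}\,dx\le\frac1{128}.$$

Call $x$ *high* if $Y(x)\ge3/4$ and *low* if $Y(x)\le1/4$. The graph of $\theta^m$ has $2^{m-1}$ congruent teeth. On each tooth, the sets $\{\theta^m\ge7/8\}$ and $\{\theta^m\le1/8\}$ each occupy one eighth of the length. If the interior of a tooth lacks a high point or lacks a low point, the mean loss on that tooth is at least $1/64$. So at least $2^{m-2}$ teeth contain both.

Choosing high and low points alternately from these teeth gives $2^{m-3}$ high points with a low point between any two. A connected set projects onto an interval, so we obtain:

(∗) Suppose $Z\subset[0,1]\times\mathcal S$ contains $(x,s(x))$ for every high $x$ and has no point whose first coordinate is low. Then $Z$ has at least $2^{T_0-5}$ connected components. The same holds for every set that maps continuously onto $Z$.

**Part (ii).** By uniqueness of the equilibrium, (∗) applies to
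$$Z=\{(x,s)\in[0,1]\times\mathcal S:\ f(s,x)=s,\ y(s)\ge\tfrac12\}.$$
At an equilibrium, old and new states coincide. The condition $f(s,x)=s$ is therefore a system of quadratic equations in $s$ and in $5N$ functions, each equal to $\sigma$ or $\tanh$ of an affine function of $(x,s)$. Turn each of the $O(N)$ linear inequalities into an equation by adding a squared slack variable. The resulting zero set projects onto $Z$. By (F2), $2^{T_0-5}\le2^{CN^2}$, which proves (ii).

**Part (iii).** We use the maximum norm. For $0<\iota<1$, put $H=\ln(4/\iota)$. A Taylor polynomial $Q$ of degree $O(H)$ approximates the exponential on $[-H,H]$ within $\iota/8$. Define $\tilde\sigma(v)=1/(1+Q(-v))$ on $[-H,H]$, and extend it by $0$ to the left and $1$ to the right. Then $\tilde\sigma$ and $2\tilde\sigma(2\,\cdot)-1$ approximate $\sigma$ and $\tanh$ within $\iota$ on $\mathbb R$. Let $\tilde f$ be the update map with these activations.

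Each layer amplifies errors in its arguments and activations by at most $(NW)^C$, and there are at most $N$ layers. Hence there is $\Lambda=(NW)^{CN}$ such that, on $\mathcal S$, the maps $f(\cdot,x)$ and $y(\cdot)$ are $\Lambda$-Lipschitz and $\|\tilde f-f\|_\infty\le\Lambda\iota$. Take $\iota=1/(32\tau\Lambda^{\tau+1})$ and
$$\tilde Z=\{(x,s)\in[0,1]\times\mathcal S:\ \|\tilde f(s,x)-s\|_\infty\le\Lambda\iota,\ y(s)\ge\tfrac12\}.$$
This set contains $(x,s(x))$ for every high $x$.

Now let $(x,s)\in\tilde Z$. Then $\|f(s,x)-s\|_\infty\le2\Lambda\iota$. So $\tau$ steps under the constant input $x$ move the state by at most $2\tau\Lambda^\tau\iota$, and the output by at most $1/16$. Since $T_R^*(1/8)\le\tau$, the output after these steps is within $1/8$ of $Y(x)$. Therefore
$$Y(x)\ge\tfrac12-\tfrac1{16}-\tfrac18>\tfrac14.$$
Thus $x$ is not low, and (∗) applies to $\tilde Z$.

Introduce variables for the activation values and the new states. Then $\tilde Z$ is the projection of a set defined by sign conditions on $O(N)$ polynomials in $O(N)$ variables, of degree $d=O(H)=O(\tau N\ln(NW))$. By (F3),
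$$2^{T_0-5}\le(CNd)^{CN}.$$
If $N\ge T_0$, the claim is immediate. Otherwise $\ln(CNd)\le C\ln(T_0\tau\ln W)$, and taking logarithms proves (iii). ∎
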